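\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\vmu}{\vec{\mu}}
\newcommand{\vnu}{\vec{\nu}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\bF}{\mathbf F}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{On stable partitions of vector-valued measures\\ among a lower-dimensional continuum of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center} Abstract \end{center}
We consider optimal transport of an absolutely continuous $\R^q_+$-valued measure in dimension $d$ to an $\R^q_+$-valued measure in dimension $m<d$, both compactly supported and with smooth relative densities. We assume that the relative density of the source has an absolutely continuous law (so $q\le d+1$), or that the dual problem is attained, or that the target is interior. We prove that the optimal plan is unique and given by a map whenever the $C^2$ cost satisfies an explicit second order condition. The same holds for a generic $C^2$ cost, chosen independently of the measures and of $q$. Under the first assumption the dual problem may have no solution. We replace it by a splitting into sub-markets, each with its own prices, in which the target loses at least as many dimensions as the source.

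\section{Introduction}
A cake made of $q$ layers is to be cut, keeping the layers together, for agents who have each ordered a definite amount of every layer. Serving a point of the cake to an agent has a cost, and the baker wants to fill the orders as cheaply as possible. Gover and Wolansky \cite{GW} studied this problem for finitely many agents and discovered that there may be no prices supporting the cheapest partition. They also formulated it for a continuum of agents, allowing several agents to share a point, and asked when prices exist.

Behind the question about prices stands the question of Monge. Can the minimal cost be reached by giving each point to one agent, and is this the only way to reach it? For finitely many agents, Lyapunov's convexity theorem removes the sharing. For one layer, one differentiates the dual solution. For a continuum of agents and several layers both methods fail. There are infinitely many constraints, the prices may not exist, and when they do exist they can cancel the gradient of the cost.

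We give a positive answer when the agents form a space of smaller dimension than the cake, the cake has a density, and the proportions of the layers vary smoothly on both sides. If these proportions are non-degenerate on the cake, every such feasible demand is covered, with or without prices. For an arbitrary number of layers we cover the demands that are interior or for which the dual problem is attained. The cost must either satisfy an explicit condition (Theorem~\ref{explicit}) or be generic in $C^2$ (Theorem~\ref{generic}). The explicit condition includes the quadratic cost for two layers whose proportion has a definite Hessian.

The main step is Theorem~\ref{markets}, which shows what survives when prices do not exist. In the last section we show that the conclusion can fail if we drop the inequality of dimensions, the smoothness of the demand, or the alternative just described.

\section{The single layer}
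Throughout, $X=[0,1]^d$ is the cake and $Y=[0,1]^m$, $m\ge1$, is the space of agents. They carry probability measures $\mu$ and $\nu$. For one layer, the problem is to minimize $\int c\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. The basic result extends Brenier's theorem \cite{Br}.

\medskip\noindent{\bf Theorem} (see \cite[Ch.~10]{Vil}): {\it Let $\mu$ be absolutely continuous and $c\in C^1$. If $c(\cdot,y)-c(\cdot,y')$ has no critical point for $y\ne y'$ (the twist condition), then the optimal coupling is unique and is induced by a map.}

\medskip
The theory for unequal dimensions in \cite{MP} also assumes twist. The weaker subtwist condition allows one maximum and one minimum as critical points; it gives uniqueness, but not a map \cite{AKM}. For fixed marginals, uniqueness also holds for a generic cost, by arguments of Ma\~n\'e and Levin (see \cite[Appendix A]{MR}).

\section{A continuum of agents in the multi-layer case}
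Let $\Delta=\{z\in\R^q_+:\sum z_i=1\}$ and $r=q-1$. The layers and the demand are the vector measures
$$\vmu=\zeta\mu,\qquad \vnu=\eta\nu,$$
whose relative densities $\zeta,\eta$ take values in $\Delta$ almost everywhere. We always assume $\zeta$ continuous. A coupling $\pi(dx\,dy)=\pi_y(dx)\nu(dy)$ of $\mu$ and $\nu$ is a {\em plan} if
\be\label{bary}\int\zeta\,d\pi_y=\eta(y)\ee
for $\nu$-a.e.\ $y$. The demand is {\em feasible} if a plan exists. The plans induced by maps correspond to the maps $T$ with $T_\#\vmu=\vnu$. If such a plan minimizes $\int c\,d\pi$ among all plans, we call $T$ a {\em stable partition}.

\medskip\noindent{\bf Duality Theorem} \cite{Gov,WZ}: {\it For a feasible demand and a continuous cost,}
\be\label{dual}\min_{\pi\ \text{plan}}\int c\,d\pi=\sup\Big\{\int\phi\,d\mu+\int\psi\cdot d\vnu\ :\ \phi(x)+\psi(y)\cdot\zeta(x)\le c(x,y)\ \ \forall x,y\Big\},\ee
{\it the supremum being over $\phi\in C(X)$ and $\psi\in C(Y;\R^q)$.}

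\medskip
In this form it follows from the minimax theorem on the compact set of measures with first marginal $\mu$.

\begin{defi}
Let $\pi$ be a plan and let $S_y$ be the support of $\pi_y$. An equilibrium price on a set $Z\subset Y$, on which (\ref{bary}) holds everywhere, is a function $\psi:Z\to\R^q$ such that the net costs $f_y:=c(\cdot,y)-\psi(y)\cdot\zeta$ satisfy
\be\label{eq} f_y\le f_{y'}\quad\text{on } S_y,\qquad\text{for all } y,y'\in Z.\ee
No measurability or integrability is required of $\psi$.
\end{defi}

\begin{prob}\label{p1} What replaces the equilibrium price when the market as a whole has none?\end{prob}
\begin{prob}\label{p2} When is the optimal plan unique and given by a stable partition?\end{prob}

For Problem \ref{p2} we consider feasible demands under the following assumptions. A relative density is called smooth if it extends to a $C^\infty$ map from the ambient Euclidean space to the hyperplane containing $\Delta$.
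\begin{description}
\item[i] $\mu$ is absolutely continuous and $\zeta$ is smooth.
\item[ii] $m<d$ and $\eta$ is smooth. The measure $\nu$ is arbitrary.
\item[iii] At least one of the following holds.
\begin{description}
\item[(a)] $\zeta_\#\mu$ is absolutely continuous on $\Delta$.
\item[(b)] The value (\ref{dual}) is attained by integrable, finite-valued Borel functions $\phi,\psi$ satisfying the constraint.
\item[(c)] The demand is {\em interior}: $\mu\otimes\nu\ll\pi^0$ for some plan $\pi^0$.
\end{description}
\end{description}
Given {\bf i}, Sard's theorem shows that (a) holds if and only if $D\zeta$ has rank $r$ $\mu$-a.e. It requires $q\le d+1$, but it does not restrict the demand. Conditions (b) and (c) allow any $q$. Condition (c) holds if $\eta$ is constant. More generally, it holds after replacing any feasible $\eta$ by $(1-\eps)\eta+\eps\vmu(X)$, $0<\eps\le1$.

Condition (a) does not give a price on the whole market. Following \cite{GW}, let $\mu$ be Lebesgue measure on the square, $\zeta=(x_1,1-x_1)$ and $c=yx_2$. Let the agents $y=0,1$ order exactly the contents of the left and right halves. The only plan gives them these halves. No function $x_2-p\cdot\zeta$ has one sign on the left half and the other on the right.

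Here is the closest earlier work on Problem \ref{p2}. The semi-discrete theory is developed in \cite{Wol}, and Gover \cite{Gov} gives sufficient conditions for optimal maps. Wang and Zhang \cite{WZ} relate the problem to martingale transport, and prove that the Monge and Kantorovich values agree under a joint non-atomicity condition. Density of maps among martingale plans is studied in \cite{NWZ,Er}; density does not give an optimal map. Sokolov \cite[Theorem 5.8]{So} obtains a unique optimal map for the quadratic cost when $\eta$ is constant and $\zeta$ is a step function. Moameni and Temgoua \cite{MT} treat finitely many additional constraints, under a qualification condition and twist.

\section{Main results}
We begin with Problem \ref{p1}. We write $\cH^\ell$ for Hausdorff measure.

\begin{theorem}\label{markets}
Let $\zeta$ be continuous and the demand feasible. There is a partition of $\Delta$ into relatively open convex sets $I(z)\ni z$, depending only on $\vmu$ and $\vnu$, with the following properties.
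\begin{enumerate}
\item For every continuous cost and every optimal plan there is a Borel set $Y_0$ of full $\nu$-measure such that each set $Y_0\cap\eta^{-1}(I)$ has an equilibrium price. Under {\rm(c)}, one of these sets has full measure.
\item Under {\rm(a)}, $I(\zeta(x))=I(\eta(y))$ almost everywhere for every plan.
\item Every Lebesgue measurable set $G\subset\Delta$ of positive measure satisfies $\cH^{\dim I}(G\cap I)>0$ for some $I$.
\item Let $\eta$ be smooth. For Lebesgue-a.e.\ $z$, the set $\eta^{-1}(I(z))$ is covered by countably many smooth submanifolds of dimension at most $m-j$, where $j=r-\dim I(z)$. It is empty if $j>m$.
\end{enumerate}
\end{theorem}

Part 1 is a version of the convex paving and componentwise duality of martingale transport \cite{GKL,DT,OS,DM}. The obstacle to using such pavings, pointed out in \cite{GKL}, is that a set of positive volume may meet each member of a disjoint family of segments in a single point \cite{AKP}. Caravenna and Daneri \cite{CD} excluded this for the faces of one convex function. Parts 2 and 3 exclude it for the paving needed here. Part 4 is a Sard theorem for this paving, although its members need not be the level sets of any smooth map.

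The next two theorems answer Problem \ref{p2}.

\begin{theorem}\label{explicit}
Assume {\bf i--iii} and $c\in C^2(X\times Y)$. Suppose that the following holds for $\mu$-a.e.\ $x$.
\begin{description}
\item[(H)] If $y\ne y'$, $p\in\R^q$, and $x$ is a critical point of $c(\cdot,y)-c(\cdot,y')-p\cdot\zeta$, then the Hessian of this function at $x$ has at least $m+1$ positive or at least $m+1$ negative eigenvalues.
\end{description}
Then the optimal plan is unique and is given by a stable partition.
\end{theorem}

Here are three cases in which (H) holds.

{\em The quadratic cost.} Let $c=|x-\gamma(y)|^2$ with $\gamma:Y\to\R^d$ injective and $C^2$. Let $\zeta=(g,1-g)$ be smooth, with $D^2g$ definite a.e. At a critical point $p_1\ne p_2$, so the Hessian is a non-zero multiple of $D^2g$. Moreover $\nabla g\neq0$ a.e., so (a) holds. Thus the theorem applies to every absolutely continuous $\mu$ and every feasible demand satisfying {\bf ii}.

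{\em Martingale constraints.} Let $q=d+1$ and let $\zeta$ be affine and injective. Then every point is critical for some $p$, so first order conditions give no information. Still, (H) holds for $m=1$, $d\ge2$ and $c=y|x|^2$.

{\em Typical smooth costs.} Let $c_0$ and $\zeta$ be smooth, $e:=d-2m\ge1$ and $q\le e(e+3)/2$. Then $c_0+y\cdot h(x)$ satisfies (H) a.e., for almost every polynomial map $h:\R^d\to\R^m$ of degree at most two. Indeed, fix $x$. A vanishing gradient and a Hessian of rank at most $2m$ impose $d+e(e+1)/2$ conditions on $h$. They depend smoothly on $(y,y',p)$, which provide only $2m+q-1$ effective parameters. So the exceptional $h$ form a null set, and Fubini's theorem applies.

For large $q$ condition (H) may be impossible to satisfy. The conclusion nevertheless holds for most $C^2$ costs. Call $c\in C^2(X\times Y)$ {\em universal} if, for every $q$ and every feasible pair $\vmu,\vnu$ satisfying {\bf i--iii}, the optimal plan is unique and is given by a stable partition.

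\begin{theorem}\label{generic}
Let $m<d$ and let $k$ be an integer with $2\le k<2d/m$. The universal costs contain a dense $G_\delta$ subset of $C^k(X\times Y)$. Moreover, for each $c_0\in C^2(X\times Y)$, the cost $c_0(x,y)+y\cdot h(x)$ is universal for all $h$ in a dense $G_\delta$ subset of $C^k(X;\R^m)$.
\end{theorem}

The value $k=2$ is always allowed. In particular $|h(x)-y|^2$ is universal for a generic $h\in C^2(X;\R^m)$. No $C^\infty$ cost is universal (Section \ref{limits}), so Theorem \ref{generic} does not contain Theorem \ref{explicit}.

\subsection{The partition generated by a series of convex functions}
Theorem \ref{markets} is classical for $q=1$, so let $q\ge2$. We write $|G|$ for $r$-dimensional outer measure, $\Delta^\circ$ for the relative interior of $\Delta$, and $B_\sigma$ for the closed ball of radius $\sigma$ in $\{\sum v_i=0\}$.

A {\em series} is a sequence $\bF=(F_n)$ of convex, positively homogeneous functions $\R^q\to\R$. No convergence is assumed. For $z\in\Delta$, $R\ge2$ and $1\le N\le\infty$ put
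$$Q_N(z,R)=\Big\{w\in\Delta:\ Rz-w\in\R^q_+,\ \ \sum_{n\le N}\big[F_n(w)+F_n(Rz-w)-RF_n(z)\big]\le R-1\Big\}.$$
Each bracket is non-negative, convex in $w$ and non-increasing in $R$. Hence $Q_N(z,R)$ is compact and convex, contains $z$, increases with $R$, and decreases to $Q_\infty(z,R)$ as $N\to\infty$. The set
$$M_N(z):=Q_N(z,2)-z$$
is symmetric. It has non-empty interior if $z\in\Delta^\circ$ and $N<\infty$. These sets are projections of Macbeath regions of an epigraph, and the last part of the next lemma adapts the covering argument of \cite{ELR}.

\begin{lemma}\label{cover}
\begin{enumerate}
\item If $w\in Q_N(z,R)$, then $Q_N(w,R')\subset Q_N(z,RR')$.
\item $Q_N(z,R)\subset z+4RM_N(z)$. If $w\in z+\frac18M_N(z)$, then $z\in Q_N(w,2)$.
\item Let $A\subset\Delta^\circ$ and $N<\infty$. There are countably many $z_i\in A$ such that the sets $z_i+\frac18M_N(z_i)\subset\Delta$ are disjoint and $\bigcup_{z\in A}Q_N(z,R)\subset\bigcup_iQ_N(z_i,4R)$ for all $R$.
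\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to consider $N<\infty$. Let $F=\sum_{n\le N}F_n$. For $w'\in Q_N(w,R')$ write $RR'z-w'=R'(Rz-w)+(R'w-w')$. By subadditivity,
$$F(w')+F(RR'z-w')-RR'F(z)\le (R'-1)+R'(R-1)=RR'-1.$$
This proves 1.

Let $z+v\in Q_N(z,R)$. Then $z+\tau v\in\Delta$ for $-1/(R-1)\le\tau\le1$. Let $f(\tau)\ge0$ be $F(z+\tau v)$ minus a supporting line at $\tau=0$. We have $f(1)+(R-1)f(-1/(R-1))\le R-1$, so $f(\tau)\le(R-1)|\tau|$ on this interval. For $|s|,|s'|\le1/(4R)$ we get $f(s)+f(2s'-s)-2f(s')\le1$, that is, $z+sv\in Q_N(z+s'v,2)$. Both statements in 2 are special cases.

For 3, take a maximal disjoint family. Given $z\in A$, some point $w$ of $z+\frac18M_N(z)$ lies in some $z_i+\frac18M_N(z_i)$. Then $z\in Q_N(w,2)\subset Q_N(z_i,4)$, and 1 applies.
\end{proof}

Let $J(z)=\bigcup_RQ_\infty(z,R)$. This set is convex. Let $I(z)$ be its relative interior, $L(z)$ the span of $M_\infty(z)$, and $\ell(z)=\dim L(z)$. By Lemma \ref{cover}, the affine hull of $J(z)$ is $z+L(z)$, we have $z\in I(z)$, and $J(w)\subset J(z)$ whenever $w\in J(z)$. The graph of $M_\infty$ is compact, that of $J$ is $\sigma$-compact, and $\ell$ is Borel.

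Since the brackets do not increase with $R$, a point $w\in\Delta$ is in $J(z)$ if and only if, for some $R$,
\be\label{finite} Rz-w\in\R^q_+\quad\text{and}\quad\sum_n\big[F_n(w)+F_n(Rz-w)-RF_n(z)\big]<\infty.\ee
Choose subgradients $p_n$ of $F_n$ at $z$, and put $\Theta_z(w)=\sum_n(F_n(w)-p_n\cdot w)\ge0$. The sum in (\ref{finite}) equals $\Theta_z(w)+\Theta_z(Rz-w)$.

If $w\in I(z)$, then $w'=(Rw-z)/(R-1)\in J(z)$ for large $R$. The sum in (\ref{finite}), with $z$ and $w$ exchanged, is at most $(R-1)\Theta_z(w')<\infty$. Thus $z\in J(w)$ and $J(w)=J(z)$. It follows that {\em the sets $I(z)$ partition $\Delta$.} If instead $w\in J(z)\setminus I(z)$, then $\ell(w)<\ell(z)$.

\begin{lemma}\label{null}
Let $G\subset\Delta$ be measurable. Suppose that each point of $G$ lies in some $J(z)$ with $\cH^{\ell(z)}(G\cap J(z))=0$. Then $|G|=0$. In particular, $\bigcup_z(J(z)\setminus I(z))$ is a null set.
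\end{lemma}
\begin{proof}
We may assume that $G$ is a compact subset of $\Delta^\circ$. Let $A$ be the set of $z\in\Delta^\circ$ with $\cH^{\ell(z)}(G\cap J(z))=0$. If $J(z)$ meets $\Delta^\circ$ then $z\in\Delta^\circ$, so $G\subset\bigcup_AJ(z)$. Fix $R$. We claim that for $z\in A$,
\be\label{ratio} |G\cap Q_N(z,4R)|\,/\,|M_N(z)|\to0\qquad(N\to\infty).\ee
Write $L,\ell,M_N$ for the objects at $z$, and $j=r-\ell$. The orthogonal projections on $L$ of the compact sets $(G\cap Q_N(z,4R))-z$ decrease to $(G\cap Q_\infty(z,4R))-z$. So their $\cH^\ell$-measures tend to zero. These compact sets lie in $16RM_N$, so each of their sections parallel to $L^\perp$ lies in a translate of $32R(M_N\cap L^\perp)$. On the other hand $M_N\supset\frac12M_\infty+\frac12(M_N\cap L^\perp)$, whence
$$|M_N|\ge2^{-r}\,\cH^\ell(M_\infty)\,\cH^j(M_N\cap L^\perp).$$
Fubini's theorem gives (\ref{ratio}).

Let $A_N$ be the set of $z\in A$ for which the ratio is at most $\eps$ from the index $N$ on. Lemma \ref{cover}, applied to $A_N$, gives
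$$\Big|G\cap\bigcup_{z\in A_N}Q_\infty(z,R)\Big|\le\eps\sum_i|M_N(z_i)|\le8^r\eps|\Delta|.$$
Outer measure is continuous along increasing unions. Letting $N\to\infty$, then $\eps\to0$, then $R\to\infty$, we obtain $|G|=0$.

For the last statement, let $G_l$ be the set of $w$ with $\ell(w)=l$ that lie in some $J(z)$ with $\ell(z)>l$. It is analytic, hence measurable. It meets such a $J(z)$ only in the relative boundary. So $|G_l|=0$ for every $l$.
\end{proof}

\begin{lemma}\label{heavy}
Let $\kappa$ be a finite measure on the hyperplane containing $\Delta$. Call $z\in\Delta^\circ$ heavy if
$$\sigma^{\ell(z)-r}\,\kappa\big(z+\tfrac1{16}M_\infty(z)+B_\sigma\big)\to\infty\qquad(\sigma\to0).$$
Then the union of the sets $J(z)$ over all heavy $z$ is a null set.
\end{lemma}
\begin{proof}
The constants $C$ depend only on $q$ and the mass of $\kappa$. Fix $R$ and $\Lambda$. For $\sigma<1$, let $A_\sigma$ be the set of heavy points for which the displayed quantity is at least $\Lambda$ at all radii up to $\sigma$. Let $A_{\sigma,N}$ be the set of $z\in A_\sigma$ with $M_N(z)\subset M_\infty(z)+B_\sigma$.

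For $z\in A_{\sigma,N}$, the set $M_N=M_N(z)$ is covered by $C\sigma^{-\ell(z)}$ balls of radius $2\sigma$. The part of $M_N$ in one such ball lies in a translate of $2M_N\cap B_{4\sigma}\subset32(\frac1{16}M_N\cap B_\sigma)$. Therefore
$$|\tfrac1{16}M_N\cap B_\sigma|\ge\sigma^{\ell(z)}|M_N|/C.$$
For each $u\in z+\frac1{16}M_\infty(z)+B_\sigma$, the set $(z+\frac18M_N)\cap(u+B_{2\sigma})$ contains a translate of $\frac1{16}M_N\cap B_\sigma$. Integrating in $u$ with respect to $\kappa$, we obtain
$$\int_{z+\frac18M_N}\kappa(w+B_{2\sigma})\,dw\ge\Lambda\sigma^r|M_N|/C.$$
The same integral over the whole hyperplane is at most $C\sigma^r$. Hence the disjoint family given by Lemma \ref{cover} for $A_{\sigma,N}$ satisfies $\sum_i|M_N(z_i)|\le C/\Lambda$, and
$$\Big|\bigcup_{z\in A_{\sigma,N}}Q_\infty(z,R)\Big|\le C(16R)^r/\Lambda.$$
Let $N\to\infty$ and then $\sigma\to0$; the sets increase in both limits. Finally let $\Lambda\to\infty$ and then $R\to\infty$.
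\end{proof}

\subsection{Proof of Theorem \ref{markets}}
Put $\operatorname{gap}(F)=\int F(\zeta)\,d\mu-\int F(\eta)\,d\nu$. For convex $F$ this is non-negative, by (\ref{bary}) and Jensen's inequality. Call a series {\em admissible} if $\sum_n\operatorname{gap}(F_n)<\infty$. For an admissible series and any plan $\pi$,
\be\label{inJ}\zeta(x)\in J(\eta(y))\qquad\pi\text{-a.e.}\ee
Indeed, for a.e.\ $y$ we have $\int\Theta_z(\zeta)\,d\pi_y<\infty$, where $z=\eta(y)$. Let $K$ be the set of points in the support of $\zeta_\#\pi_y$ at which $\Theta_z$ is finite. It carries this measure, and the barycenter $z$ lies in the relative interior of its convex hull. So for $w\in K$ and large $R$, the point $(Rz-w)/(R-1)$ is in that convex hull, and (\ref{finite}) holds.

\paragraph{Choice of the series.} We use a minimality argument, as in \cite{DT}. Countably many admissible series can be merged into one admissible series, after multiplying each by a small positive constant. By (\ref{finite}), the set $J(z)$ of the merged series is contained in that of each constituent. Merging a minimizing sequence, we find an admissible $\bF^0$ that minimizes $\int\ell(\eta(y))\,d\nu$. Denote its objects by $J^0,L^0$. By measurable selection there are Borel maps $w_i$, $i\ge1$, such that $\{w_i(y)\}_i$ is a dense subset of $\eta(y)+L^0(\eta(y))$ for a.e.\ $y$.

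Among the admissible series with $J\subset J^0$, choose in the same way a series $\bF$ that minimizes
$$\sum_i2^{-i}\,\nu\{y:w_i(y)\in J(\eta(y))\}.$$
We show that its partition has the required properties. Let $W(y)$ be the set of points $w_i(y)$ that lie in $J(\eta(y))$. By the first minimization, $W(y)$ is dense in $J(\eta(y))$ for a.e.\ $y$. By the second, applied to the merger of $\bF$ with any admissible series $\bF'$,
\be\label{minimal} W(y)\subset J'(\eta(y))\qquad\text{for a.e. } y.\ee

\paragraph{Part 1.} Choose $(\phi_n,\psi_n)$ within $2^{-n}$ of the supremum in (\ref{dual}). Put $F'_n(w)=\max_y\psi_n(y)\cdot w$ and
$$\Sigma_n(x,y)=c(x,y)-\phi_n(x)-\psi_n(y)\cdot\zeta(x),\qquad D_n(w,y)=F'_n(w)-\psi_n(y)\cdot w.$$
Both $\Sigma_n$ and $D_n$ are non-negative, and $\int\Sigma_n\,d\pi\le2^{-n}$ for the optimal plan $\pi$. Since $\phi_n+F'_n(\zeta)\le\|c\|_\infty$, we have $D_n(\zeta(x),y)\le\Sigma_n(x,y)+2\|c\|_\infty$. Consequently
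\be\label{gapbound}\operatorname{gap}(F_n')+\int D_n(\eta(y),y)\,d\nu=\int D_n(\zeta(x),y)\,d\pi\le1+2\|c\|_\infty.\ee
These inequalities persist if we replace each triple $(\phi_n,\psi_n,F'_n)$ by a convex combination of triples of index at least $n$. Any sequence of non-negative random variables has such convex combinations converging a.s.\ in $[0,\infty]$ \cite[Lemma A1.1]{DS}. Applying this on $Y\times\mathbb N$, we may assume that $D_n(w_i(y),y)$ converges for all $i$ and a.e.\ $y$. After passing to a subsequence, the Borel--Cantelli lemma gives $\sum_n2^{-n}D_n(w_i(y),y)=\infty$ almost everywhere on the set where the limit is infinite.

By (\ref{gapbound}), the series $\bF'=(2^{-n}F'_n)$ is admissible, and $\sum_n2^{-n}D_n(\eta(y),y)<\infty$ a.e. For $z=\eta(y)$ we have
$$D_n(w,y)\le\big[F'_n(w)+F'_n(Rz-w)-RF'_n(z)\big]+RD_n(z,y).$$
So (\ref{minimal}) shows that, for a.e.\ $y$, the sum $\sum_n2^{-n}D_n(w,y)$ is finite for all $w\in W(y)$. Hence $D_n(w,y)$ is bounded in $n$ for these $w$. The convex hull of $W(y)$ contains $I(\eta(y))$, so the same holds for all $w\in I(\eta(y))$.

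Let $Y_0$ be a Borel set of full measure on which this boundedness and (\ref{bary}) hold, and such that $\Sigma_n(x,y)\to0$ and $\zeta(x)\in J(\eta(y))$ for $\pi_y$-a.e.\ $x$. Fix $I$ and a point $y_I\in Z:=Y_0\cap\eta^{-1}(I)$. For $y\in Z$, the sequence
$$(\psi_n(y)-\psi_n(y_I))\cdot w=D_n(w,y_I)-D_n(w,y)$$
is bounded for each $w\in I$, hence for each $w$ in the linear span of $I$. Its limit along a fixed free ultrafilter has the form $\psi(y)\cdot w$. For $y,y'\in Z$ and $\pi_y$-a.e.\ $x$, along this ultrafilter,
$$f_{y'}(x)-f_y(x)=\lim\big(\Sigma_n(x,y')-\Sigma_n(x,y)\big)\ge0.$$
By continuity this holds on $S_y$, which is (\ref{eq}).

Under (c), (\ref{inJ}) holds $\mu\otimes\nu$-a.e. So for a.e.\ $y$ the convex set $J(\eta(y))$ carries $\zeta_\#\mu$, and by (\ref{bary}) it contains $\eta(y')$ for a.e.\ $y'$. By symmetry $J(\eta(y))=J(\eta(y'))$ for almost every pair. This completes part 1.

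\paragraph{Parts 2 and 3.} Part 2 follows from (\ref{inJ}) and the last statement of Lemma \ref{null}. Part 3 follows from its first statement, since $J(z)\setminus I(z)$ is $\cH^{\ell(z)}$-null.

\paragraph{Part 4.} Let $\kappa$ be the image under $\eta$ of Lebesgue measure on $[-1,2]^m$. By Lemma \ref{heavy}, for a.e.\ $z_0$ the set $I=I(z_0)$ lies in $\Delta^\circ$ and contains no heavy point. Let $H:\R^m\to L(z_0)^\perp$ be the normal component of $\eta-z_0$.

At a zero of $H$ of finite order, some partial derivative of a component of $H$, possibly of order zero, vanishes and has non-zero gradient. Thus these zeros lie in countably many smooth hypersurfaces. Repeat this on each hypersurface, by descending induction on the dimension. We get countably many submanifolds such that every zero $y$ of $H$ lies on one of them, $V$, with $H|_V$ vanishing to infinite order at $y$.

Suppose that $y\in Y$ and $z=\eta(y)\in I$. Let $e=\dim V$ and $\theta=1/(m+1)$. Let $C$ be a large constant and $\sigma$ small. If $y'$ is within $\sigma/C$ of the part of $V$ at distance at most $\sigma^\theta$ from $y$, then $|H(y')|\le\sigma$ and $|\eta(y')-z|=O(\sigma^\theta)$. Hence $\eta(y')\in z+\frac1{16}M_\infty(z)+B_\sigma$. The volume of the set of such $y'$ is at least a constant times $\sigma^{m-e+e\theta}$. If $e\ge m-j+1$, this exponent is less than $j$, and $z$ is heavy. Therefore $e\le m-j$. \qed

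\subsection{Optimal plans that split mass}
The next lemma is common to Theorems \ref{explicit} and \ref{generic}. It shows that the net costs in a sub-market behave like a family with $m-j$ parameters, however many prices each agent has. It uses Minty's parametrization of monotone sets \cite{Mi}, much as in Dudley's approximation of convex bodies \cite{Du}.

\begin{lemma}\label{split}
Assume {\bf i--iii} and $c\in C^2$. Let $\pi$ be an optimal plan that is not induced by a map. Then, for some $0\le j\le m$, there exist:
\begin{itemize}
\item a submanifold $X'$, defined in an open subset of the interior of $X$ by $j$ equations $\lambda_i\cdot\zeta=0$ with independent differentials;
\item a set $Z\subset Y$ with an equilibrium price $\psi$;
\item a set $E\subset X'$ with $\cH^{d-j}(E)>0$, disjoint from any prescribed $\mu$-null set, each point of which lies in $S_y$ for two different $y\in Z$.
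\end{itemize}
Moreover, $Z$ is a countable union of pieces, on each of which $\psi$ is bounded and there is a bounded map $t$ into $\R^{m-j}$ with
\be\label{minty}0\le f_{y'}(x)-f_y(x)\le|t(y')-t(y)|^2\qquad\text{for } y,y' \text{ in the piece and } x\in S_y.\ee
\end{lemma}
\begin{proof}
Under (b), the dual maximizer is an equilibrium price on a set $Y_0$ of full measure. Under (c), Theorem \ref{markets} gives such a set. Under (a), take $Y_0$ from Theorem \ref{markets}. The plan is concentrated on the pairs with $y\in Y_0$ and $x\in S_y$, and in case (a) also $I(\eta(y))=I(\zeta(x))$. Disintegrating it over $x$, we find a Borel set $E_0$ in the interior of $X$, with $\mu(E_0)>0$ and avoiding the prescribed null set, each point of which belongs to two such pairs. In cases (b) and (c) take $j=0$, $Z=Y_0$ and $E=E_0$.

In case (a), restrict $E_0$ to a chart $x=(z,x'')$ in which $\zeta(x)=z$. The set $G$ of those $z$ for which the section of $E_0$ has positive $(d-r)$-dimensional measure has $|G|>0$. Remove from $G$ the exceptional set of part 4 of Theorem \ref{markets}, and let $I$ be given by part 3. Let $j=r-\dim I$, and let $X'$ be the preimage in the chart of the affine hull of $I$. Put $E=E_0\cap\zeta^{-1}(I)$ and $Z=Y_0\cap\eta^{-1}(I)$. Fubini's theorem gives $\cH^{d-j}(E)>0$. Since $Z$ is not empty, $j\le m$.

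In all cases $Z$ is covered by countably many smooth images of the closed unit ball of $\R^{m-j}$. For $y\in Z$, let $\mathcal G_y$ be the span of the components of $\zeta$ and of $\nabla_yc(\cdot,y)$. It is a finite-dimensional space of continuous functions, so
\be\label{norms}\max_{S_y}|g|\le C(y)\int|g|\,d\pi_y\qquad(g\in\mathcal G_y).\ee
Divide $Z$ into countably many pieces, on each of which $\psi$ and $C(y)$ are bounded and $y=\iota(v(y))$ for one smooth map $\iota$ on the ball.

Work on one piece, and write $v=v(y)$, $v'=v(y')$. Put $a(y,y')=\int(f_{y'}-f_y)\,d\pi_y\ge0$. By (\ref{bary}) and Taylor's formula,
\begin{align*}
a(y,y')+a(y',y)&=\int\big(c(\cdot,y')-c(\cdot,y)\big)\,d(\pi_y-\pi_{y'})+(\psi(y')-\psi(y))\cdot(\eta(y')-\eta(y))\\
&\le(v'-v)\cdot(b(y')-b(y))+K|v'-v|^2.
\end{align*}
Here $K$ is a constant and $b$ is the bounded function
$$b(y)=D\iota(v)^{T}\Big(D\eta(y)^{T}\psi(y)-\int\nabla_yc(\cdot,y)\,d\pi_y\Big).$$
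Let $t=b+(K+1)v$. Then $a(y,y')+|v'-v|^2\le(v'-v)\cdot(t(y')-t(y))$. It follows that both $|v'-v|^2$ and $a(y,y')$ are at most $|t(y')-t(y)|^2$.

Finally, $f_{y'}-f_y=g+O(|v'-v|^2)$ uniformly on $X$, for some $g\in\mathcal G_y$. Since $f_{y'}-f_y\ge0$ on $S_y$, we get $\int|g|\,d\pi_y=O(|t(y')-t(y)|^2)$. Now (\ref{norms}) gives (\ref{minty}), after $t$ is multiplied by a constant.
\end{proof}

In both theorems it suffices to show that every optimal plan is induced by a map. Uniqueness follows, because the average of two different plans of this kind is not induced by a map.

So suppose that we are in the situation of Lemma \ref{split}. Put $d'=d-j$ and $m'=m-j$, so that $0\le m'<d'$. For $x\in E$ choose distinct $y^+(x),y^-(x)\in Z$ with $x\in S_{y^\pm(x)}$. These choices need not be measurable. We will only divide $E$ into countably many parts and keep a part of positive outer measure; we call this {\em shrinking} $E$.

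After shrinking, $y^+(x)$ and $y^-(x)$ lie in fixed pieces $Z^+$ and $Z^-$. We may also assume that $E\subset\chi(U)\subset X'$. Here $U$ is a closed cube with rational vertices in a $d'$-dimensional coordinate plane, and $\chi$ is a smooth parametrization of a graph over $U$.

\subsection{Proof of Theorem \ref{explicit}}
We may assume that (H) holds on $E$. Identify $\chi(U)$ with $U$. The function $\inf\{f_y:y\in Z^+\cup Z^-\}$ is Lipschitz on $U$. By (\ref{eq}), both $f_{y^+(x)}$ and $f_{y^-(x)}$ touch it from above at $x\in E$. Discarding a null set, by Rademacher's theorem, we see that
$$g_x:=f_{y^+(x)}-f_{y^-(x)}$$
vanishes at $x$ together with its differential along $X'$.

By the Lagrange multiplier rule, we can add to $g_x$ a combination of the functions $\lambda_i\cdot\zeta$ so that $x$ becomes a critical point in $X$. This does not change $g_x$ on $X'$. By (H), the Hessian of the new function is definite on a subspace of dimension $m+1$. This subspace meets the tangent space of $X'$ in dimension at least $m'+1$. So the Hessian of $g_x|_U$ at $x$ is definite on a subspace of dimension $m'+1$, which we may take to have a rational basis.

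Shrink $E$, and exchange $y^+$ and $y^-$ if necessary. We obtain one subspace $W\subset\R^{d'}$ of dimension $m'+1$ and one $\delta>0$ with the following property, where $P$ is the projection on $W^\perp$:
$$g_x(x')\ge\delta|x'-x|^2\qquad\text{whenever } x,x'\in E \text{ and } |P(x'-x)|\le\delta|x'-x|.$$
For such a pair, (\ref{eq}) and (\ref{minty}) give
$$\delta|x'-x|^2\le f_{y^+(x)}(x')-f_{y^-(x)}(x')\le f_{y^+(x)}(x')-f_{y^+(x')}(x')\le|t(y^+(x))-t(y^+(x'))|^2.$$
For every other pair, $|x'-x|\le|P(x'-x)|/\delta$. Hence the map
$$E\ni x\mapsto\big(t(y^+(x)),Px\big)\in\R^{m'}\times W^\perp\cong\R^{d'-1}$$
is injective and has a Lipschitz inverse. This contradicts $\cH^{d'}(E)>0$. \qed

\subsection{Proof of Theorem \ref{generic}}
By (\ref{minty}), a plan that splits mass gives a description of the cost with too few parameters. We turn this into a proof by comparing entropies, in the manner of Vitushkin and Kolmogorov. We use the following fact from \cite{KT}: a bounded subset of $C^s$ on a $d'$-dimensional cube has a uniform $\eps$-net with at most $\exp(C\eps^{-d'/s})$ elements.

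Choose a real $k'>k$ and an integer $s$ with $k'(m/(2d)+1/s)<1$. Since $m'/d'\le m/d$,
\be\label{expo}k'\Big(\frac{m'}2+\frac{d'}s\Big)<d'\qquad\text{for all }0\le j\le m.\ee
Let $\omega$ stand for a choice of $j$, a coordinate projection $u:X\to[0,1]^{d'}$, a rational cube $U\subset[0,1]^{d'}$, a coordinate vector $\mathbf e\in\R^m$ and an integer $R\ge1$. There are countably many such choices. For $0<\eps<1$, an {\em $\eps$-menu} consists of:
\begin{itemize}
\item a map $\chi:U\to X$ with $u\circ\chi=\mathrm{id}$ and $\|\chi\|_{C^s}\le R$;
\item points $y_i^\pm\in Y$, $1\le i\le\lfloor R\eps^{-m'/2}\rfloor$, with $\mathbf e\cdot(y_i^+-y_l^-)\ge1/R$ for all $i,l$;
\item for the same indices, functions $g_i^\pm$ on $U$ with $\|g_i^\pm\|_{C^s}\le R$.
\end{itemize}
To a menu and a cost we attach the function
$$\Phi=\min_i\big[c(\chi,y_i^+)-g_i^+\big]-\min_i\big[c(\chi,y_i^-)-g_i^-\big]$$
on $U$. Let $\cN_\omega$ be the set of continuous costs such that, for every $\eps\in(0,1)$, some $\eps$-menu has $|\Phi|\le\eps$ on a set of measure at least $1/R$.

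\paragraph{A $C^2$ cost that is not universal lies in some $\cN_\omega$.} Use the objects chosen after Lemma~\ref{split}. Shrink $E$, and exchange $y^+$ and $y^-$ if necessary, so that $\mathbf e\cdot y^-(x)<\tau<\tau'<\mathbf e\cdot y^+(x)$ for fixed $\mathbf e,\tau,\tau'$. Choose $O(\eps^{-m'/2})$ points $y_i^\pm\in y^\pm(E)$ whose images under $t$ form $\sqrt\eps$-nets of $t(y^\pm(E))$. Put $g_i^\pm=\psi(y_i^\pm)\cdot\zeta\circ\chi$. These functions are bounded in $C^s$, independently of $\eps$.

For $x\in E$, the numbers $f_{y^+(x)}(x)$ and $f_{y^-(x)}(x)$ are equal. By (\ref{minty}), each of the two minima in $\Phi(u(x))$ exceeds this common value by an amount between $0$ and $\eps$. Hence $|\Phi|\le\eps$ on $u(E)$. Repeating entries as needed, we obtain $c\in\cN_\omega$ for $R$ large.

\paragraph{A small perturbation leaves $\cN_\omega$.} Fix $\omega$ and $c\in C^2$. Put $\delta=1/(4R)$ and $A=8R/\delta$. Let $\beta$ be a smooth function, compactly supported in $(0,1)^{d'}$, that equals $1$ on a subset of measure at least $1-\delta$. Tile $[0,1]^{d'}$ by $\rho^{-d'}$ cubes $Q$ of side $\rho$, and let $\beta_Q$ be $\beta$ rescaled to $Q$. Set
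$$\eps=\rho^{k'},\qquad h=A\eps\sum_Q\xi_Q\beta_Q,\qquad \tilde c(x,y)=c(x,y)+(\mathbf e\cdot y)\,h(u(x)),$$
where the $\xi_Q$ are independent and uniform on $[0,1]$. Then $\|h\|_{C^k}=O(\rho^{k'-k})\to0$ as $\rho\to0$.

Fix an $\eps$-menu and consider $\Phi$ for the cost $\tilde c$. At a point of $U$ where $\beta_Q=1$, its value depends only on $\xi_Q$, and it increases with $\xi_Q$ at rate at least $A\eps/R$. So the probability that $|\Phi|\le4\eps$ at this point is at most $8R/A=\delta$. The fractions of the cubes $Q$ on which $\beta_Q=1$ and $|\Phi|\le4\eps$ are therefore independent variables in $[0,1]$, of mean at most $\delta$. By Hoeffding's inequality, the set $\{|\Phi|\le4\eps\}$ has measure at most $3\delta$, except with probability at most $\exp(-2\delta^2\rho^{-d'})$.

The costs $\tilde c$ have a common Lipschitz bound. So there is a list of at most $\exp(C\eps^{-m'/2-d'/s})$ menus, independent of the $\xi_Q$, whose functions $\Phi$ approximate that of any $\eps$-menu uniformly within $\eps$. By (\ref{expo}), for small $\rho$ one choice of the $\xi_Q$ works for the whole list. For this choice, every $\eps$-menu has $|\Phi|\le3\eps$ only on a set of measure at most $3\delta<1/R$. Consequently no cost within uniform distance $\eps$ of $\tilde c$ belongs to $\cN_\omega$.

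Thus $\cN_\omega\cap C^k$ is nowhere dense in $C^k(X\times Y)$. Since our perturbation is linear in $y$, the set $\{h:c_0+y\cdot h\in\cN_\omega\}$ is also nowhere dense in $C^k(X;\R^m)$. Baire's theorem completes the proof. \qed

\section{Limits of the generalization}\label{limits}
We use the following fact, which is seen by comparing second moments: if a bounded random vector has the same law as one of its conditional expectations, then the two are equal.

\paragraph{The inequality $m<d$ is needed.} Let $m\ge d$ and $q=d+1$, and let $\zeta$ be affine and injective. Let $\nu$ be Lebesgue measure, and put
$$S(y)=((2y_1-1)^2,y_2,\dots,y_d),\qquad\mu=S_\#\nu,\qquad\eta=\zeta\circ S.$$
Every plan satisfies $\mathbb E[x\,|\,y]=S(y)$, hence $x=S(y)$. So there is only one plan, and it is not induced by a map of $x$. Here {\bf i} and (a) hold and $\eta$ is smooth. Condition (b) also holds for every $C^2$ cost. To see this, take $\phi=-K|x|^2$ with $K$ large, and let $\psi(y)\cdot\zeta$ be the tangent plane at $S(y)$ of the convex function $c(\cdot,y)-\phi$.

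\paragraph{Continuity of $\eta$ is not enough.} Repeat this example with $m=1$, any $d$, and $S(y)=\Gamma(|2y-1|)$, where $\Gamma$ is a measure-preserving Peano curve filling $X$.

\paragraph{Assumption {\bf iii} is needed, even for polynomial $\zeta$ and $\eta$.} Let $m=3$, $d\ge4$ and $q=d+3$, and rescale the cubes to have sides $[-1,1]$. Write $x=(a,b,v)$ with $v\in\R^{d-2}$. Let the components of $\zeta$ span the functions $1,a,a^2,b,ab,v_1,\dots,v_{d-2}$. Let $y=(s,t_+,t_-)$ be uniform on $[\frac12,1]\times[-1,1]^2$, and let $V$ be independent of $y$ and uniform on $[-\frac12,\frac12]^{d-2}$. Choose an even Borel map $S$ such that $S(t_+)$ has the law of $V$. According to an independent fair sign, put
$$x=(s,\,t_+,\,V-S(t_+))\qquad\text{or}\qquad x=(-s,\,t_-,\,S(t_+)).$$
The law $\mu$ of $x$ is absolutely continuous. The conditional means of $a,a^2,b,ab,v$ given $y$ are
$$0,\qquad s^2,\qquad \tfrac12(t_++t_-),\qquad\tfrac12s(t_+-t_-),\qquad0.$$
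They define a feasible demand with polynomial $\eta$.

Now consider any plan. The second mean forces $|a|=s$. The first then makes the sign of $a$ fair and independent of $y$. The next two give $\mathbb E[b\,|\,y,\pm a>0]=t_\pm$, so $b=t_\pm$ on $\{\pm a>0\}$. By the definition of $\mu$, it follows that $\mathbb E[v\,|\,t_+,a>0]=-S(t_+)$. The last mean now gives $\mathbb E[v\,|\,t_+,a<0]=S(t_+)$, so $v=S(t_+)$ on $\{a<0\}$. On this half of the cake, $x$ does not determine the sign of $t_+$. Thus no plan is induced by a map.

\paragraph{No $C^\infty$ cost is universal.} Given a smooth cost and $y\ne y'$, choose a smooth $\zeta$ whose span contains $c(\cdot,y)-c(\cdot,y')$. Let $\nu=\frac12(\delta_y+\delta_{y'})$ and let $\eta$ be constant. Then (c) holds, and all plans have the same cost, including $\mu\otimes\nu$.

\medskip
In the last example the layers are chosen after the cost. The opposite order leads to a question that we leave open.

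\medskip\noindent{\bf Question}: {\it Fix a smooth $\zeta$ and $m<d$. Does a generic $C^\infty$ cost have a unique optimal plan, given by a stable partition, for all $\mu$ and all feasible demands satisfying {\bf i--iii}?}

\medskip
When $d-2m\ge1$ and $q\le(d-2m)(d-2m+3)/2$, the third example after Theorem \ref{explicit} shows that almost every cost in a finite-dimensional family through any given smooth cost has this property.

\end{document}
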